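\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Za}{\mathcal{Z}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
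 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\begin{document}

\title{Sharp stretched exponential rates for Sinkhorn bridges\\
under quadratic transportation cost inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear Gaussian reference transition, Sinkhorn bridges are known to
converge exponentially fast when one marginal is log-concave at infinity and the
other satisfies the quadratic transportation cost inequality $\TT_2$. We show
that $\TT_2$ for both marginals is not enough. In every dimension and for every
such reference, we construct two $\TT_2$ marginals, with smooth potentials and
bounded Hessians, for which the relative entropy and the errors in the
conditional means and covariances are at least $\exp(-Cn^{2/3})$ after $n$
iterations. When the Hessians may grow like $\Vert x\Vert^q$, with
$0\leq q\leq 2$, the exponent becomes $4/(6+q)$.

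We prove matching upper bounds for all marginals in these classes. For
$\TT_2$ marginals with $C^2$ potentials and finite entropy, and with no bound on
the Hessians, the worst-case exponent is exactly $1/2$. In this last class the
entropic continuity bound for conditional means loses exactly one logarithm.
\end{abstract}

\section{A stretched exponential lower bound}

The Sinkhorn algorithm computes the Schr\"odinger bridge between two
probability measures by fitting each marginal in turn. Del Moral~\cite{source}
bounds the errors in the conditional means and covariances of the iterates by
the relative entropy between the bridges, provided that the Sinkhorn transitions
satisfy the quadratic transportation cost inequality $\TT_2$. For marginals that
are uniformly log-concave at infinity, he deduces that the gradients and the
Hessians of the Sinkhorn potentials converge exponentially fast. Greco and
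Tamanini~\cite{gt} obtain related estimates by a different method.

As noted after Theorem 4.1 in~\cite{source}, the entropy still decays
exponentially if one of the two curvature conditions is replaced by $\TT_2$; see
\cite{dp} and Proposition 1.5 in~\cite{ccgt}. This article determines what
happens when both are replaced. Exponential convergence is then lost, already
on the real line, and the worst-case rate is a stretched exponential with an
explicit exponent.

We first fix the setting. Consider probability measures
$\mu(dx)=e^{-U(x)}dx$ and $\eta(dy)=e^{-V(y)}dy$ on $\RR^d$, with $U,V$ of class
$C^2$. We always assume that for some $c_0>0$
\begin{equation}\label{standing}
\int e^{2c_0\Vert x\Vert^2}(\mu+\eta)(dx)<\infty
\quad\mbox{and}\quad \eta(|V|)<\infty .
\end{equation}
The reference transition is linear Gaussian:
\begin{equation}\label{ref}
\Ka_0(x,\cdot)=\Na(\alpha+\beta x,\tau),
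\quad\mbox{with $\beta$ invertible and $\tau>0$.}
\end{equation}
The Schr\"odinger bridge $P_{\mu,\eta}=\mu\times\La$ is the coupling of
$(\mu,\eta)$ with least relative entropy with respect to $\Pa_0:=\mu\times\Ka_0$.
The Sinkhorn bridges $\Pa_n$ start from $\Pa_0$. They have second marginal $\eta$
for odd $n$ and first marginal $\mu$ for even $n$, and we write
$\Pa_{2n}=\mu\times\Ka_{2n}$. Let $(m_{\mu,\eta},\sigma_{\mu,\eta})$ and
$(m_{2n},\sigma_{2n})$ be the conditional means and covariances of $\La$ and
$\Ka_{2n}$. We study the three errors estimated in~\cite{source}:
\begin{equation}\label{errors}
\Ha(P_{\mu,\eta}~|~\Pa_{2n}),\qquad
\vertiii{m_{2n}-m_{\mu,\eta}}_{2,\mu},\qquad
\vertiii{\sigma_{2n}-\sigma_{\mu,\eta}}_{1,\mu}.
\end{equation}
For $q\in[0,2]$ we set
$$
\gamma_q:=\frac{4}{6+q}\in\Big[\frac12,\frac23\Big].
$$

\begin{theo}\label{theo-low}
Let $d\geq1$ and $q\in[0,2]$, and let $\Ka_0$ be any transition of the form
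\eqref{ref}. There exist marginals $(\mu,\eta)$, depending on $\Ka_0$ and $q$,
with the following properties. Both satisfy a $\TT_2$ inequality. The potentials
$U,V$ are smooth, and for some $b<\infty$
\begin{equation}\label{two-sided}
\Vert\nabla^2U(x)\Vert_2\vee\Vert\nabla^2V(x)\Vert_2\leq b\,(1+\Vert x\Vert)^q .
\end{equation}
For some $C<\infty$ and every $n\geq1$, each of the errors \eqref{errors} is at
least $\exp(-Cn^{\gamma_q})$.
\end{theo}

The example is explicit. For $d=1$ and $q=0$, the two marginals are affine images
of one even measure, whose potential is a mollified version of
$$
x\mapsto \frac83\int_0^{|x|}\dist\big(y,\{0,2,4,8,\ldots\}\big)\,dy .
$$
The second theorem shows that no example in these classes has a smaller exponent.

\begin{theo}\label{theo-up}
Assume \eqref{standing} and \eqref{ref}, and assume that $\mu$ satisfies a
Poincar\'e inequality. Then, for every $n\geq1$, each of the errors
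\eqref{errors} is at most $C\exp(-c\sqrt n)$. If in addition
\begin{equation}\label{one-sided}
\nabla^2U(x)\geq -b\,(1+\Vert x\Vert)^q~I
\end{equation}
for some $b<\infty$ and $q\in[0,2]$, then each of them is at most
$C\exp(-cn^{\gamma_q})$. The constants $c,C>0$ depend on $(\mu,\eta,\Ka_0,q)$.
\end{theo}

A $\TT_2$ inequality implies a Poincar\'e inequality and Gaussian
integrability~\cite{ov,gl}. Hence $\gamma_q$ is the exact worst-case exponent over
$\TT_2$ marginals satisfying \eqref{two-sided}, and $1/2$ is the exact one when
\eqref{two-sided} is dropped.

The same examples limit the entropic continuity bounds themselves. Write $H$ for
the first error in \eqref{errors}. Corollary 4.2 in~\cite{source} bounds the
square of the second error by a constant times $H$. For $\TT_2$ marginals this is
false, and the optimal order is $H\log(1/H)$; see Corollary~\ref{cor-log}.

To our knowledge, the best previous bound covering all $\TT_2$ marginals and all
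references \eqref{ref} is the $O(1/n)$ entropy estimate of Ghosal and
Nutz~\cite{gn}, which only needs sub-Gaussian tails. Exponential rates are known
under curvature or semiconcavity assumptions~\cite{ccgt,dp}, for tails lighter
than Gaussian~\cite{eck}, and under Lyapunov conditions~\cite{adm}. The Gaussian
lower bounds of~\cite{cdv} concern the value of an exponential rate. Polynomial
rates occur for matrices with zero entries (see~\cite{wang} and its references),
whereas all densities here are positive. Measures that satisfy $\TT_2$ but no
log-Sobolev inequality were first constructed by Cattiaux and Guillin~\cite{cg},
and with Gaussian tails by Gozlan~\cite{gozlan}. Our examples are of this kind,
and we use Gozlan's criterion to check $\TT_2$.

\section{Some basic notation}\label{sec-not}

We follow the notation of~\cite{source}. Thus $x'$ is the transpose of $x$,
$(\mu\times\Ka)(d(x,y))=\mu(dx)\Ka(x,dy)$, and
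$\vertiii{v}_{p,\mu}^p=\mu(\Vert v\Vert_F^p)$, where $\Vert\cdot\Vert_F$ is the
Frobenius norm. Relative entropy is denoted by $\Ha$ and the $2$-Wasserstein
distance by $\Da_2$. A measure $\mu$ satisfies $\TT_2$ if for some $\rho$ we have
$\Da_2(\pi,\mu)^2\leq2\rho\,\Ha(\pi~|~\mu)$ for all $\pi$. It satisfies a
Poincar\'e inequality if for some $\rho$ we have
$\var_\mu(h)\leq\rho\,\mu(\Vert\nabla h\Vert^2)$ for all $h$ in the Sobolev space
$W^{1,2}(\mu)$. The letters $c,C$ denote positive constants that depend only on
$(\mu,\eta,\Ka_0,q)$ and may change from line to line.

Given any $t>0$, the change of variables
$$
x\mapsto t^{-1/2}\tau^{-1/2}\beta x,\qquad y\mapsto t^{1/2}\tau^{-1/2}(y-\alpha)
$$
turns \eqref{ref} into
\begin{equation}\label{normal}
\Ka_0(x,\cdot)=\Na(tx,tI).
\end{equation}
It commutes with the Sinkhorn iteration and preserves relative entropies. It
affects our hypotheses and the last two errors in \eqref{errors} only through
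constants. We therefore assume \eqref{normal}, with a value of $t$ that we are
free to choose.

Set $\varphi_0(x)=t\Vert x\Vert^2/2$ and
$\psi_0(y)=\Vert y\Vert^2/(2t)-V(y)+\frac d2\log(2\pi t)$, and for $n\geq1$
\begin{equation}\label{rec}
\psi_n(y)=\log\int e^{x'y-\varphi_{n-1}(x)}\mu(dx),\qquad
\varphi_n(x)=\log\int e^{x'y-\psi_n(y)}\eta(dy).
\end{equation}
The densities of $\Pa_{2n}$, $\Pa_{2n+1}$ and $P_{\mu,\eta}$ with respect to
$\mu\otimes\eta$ are
$$
e^{x'y-\varphi_n(x)-\psi_n(y)},\qquad e^{x'y-\varphi_n(x)-\psi_{n+1}(y)},\qquad
e^{x'y-\varphi(x)-\psi(y)} .
$$
Here $(\varphi,\psi)\in\LL_1(\mu)\times\LL_1(\eta)$ is a fixed point of
\eqref{rec}, unique up to adding opposite constants (Theorem 4.2 in~\cite{nutz}).
In particular, $P_{\mu,\eta}$ does not depend on $t$. We have
$(\nabla\varphi_n,\nabla^2\varphi_n)=(m_{2n},\sigma_{2n})$ and
$(\nabla\varphi,\nabla^2\varphi)=(m_{\mu,\eta},\sigma_{\mu,\eta})$.

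Let $\bar x,\bar y$ be the means of $\mu,\eta$. Jensen's inequality gives
\begin{equation}\label{jensen}
\psi_n(y)\geq\bar x'y-\mu(\varphi_{n-1}),\qquad
\varphi_n(x)\geq x'\bar y-\eta(\psi_n),
\end{equation}
and likewise for $(\varphi,\psi)$. By \eqref{standing}, an affine lower bound on
one potential gives a quadratic upper bound on the next one. Hence
$\varphi,\psi$, and $\varphi_n,\psi_n$ for $n\geq1$, are smooth and grow at most
quadratically.

Write $H_n:=\Ha(P_{\mu,\eta}~|~\Pa_n)$, which is finite. Let $\pi_{2n}$ be the
second marginal of $\Pa_{2n}$, let $\pi_{2n+1}$ be the first marginal of
$\Pa_{2n+1}$, and let $\Ka_{2n+1}(y,dx)$ be the conditional law of $x$ given $y$
under $\Pa_{2n+1}$. The formulae for the densities give
\begin{equation}\label{flow}
\pi_{2n}\Ka_{2n+1}=\mu,\qquad \pi_{2n+1}\Ka_{2n+2}=\eta,
\end{equation}
as well as $H_{2n}-H_{2n+1}=\Ha(\eta~|~\pi_{2n})$ and
$H_{2n+1}-H_{2n+2}=\Ha(\mu~|~\pi_{2n+1})$. So $H_n$ is nonincreasing. Since
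$\pi_{2n+1}=\eta\Ka_{2n+1}$, the data processing inequality gives
\begin{equation}\label{decr}
\Ha(\pi_{2n+1}~|~\mu)\leq\Ha(\eta~|~\pi_{2n})\leq H_{2n}-H_{2n+2}.
\end{equation}

We need two preliminary estimates, which use only \eqref{standing}. The first is
a variant of the a priori bounds in~\cite{mnw,gn}. For $n\geq1$ and $s\in[0,1]$,
consider the Markov transition
\begin{equation}\label{interp}
\Ka_{n,s}(x,dy)~\propto~e^{x'y-(1-s)\psi(y)-s\psi_n(y)}\,\eta(dy).
\end{equation}
It equals $\La$ for $s=0$ and $\Ka_{2n}$ for $s=1$.

\begin{lem}\label{lem-mom}
Uniformly in $n\geq1$ and $s\in[0,1]$, we have
$\int\Ka_{n,s}(x,dy)\Vert y\Vert^4\leq C(1+\Vert x\Vert)^4$.
\end{lem}

\begin{proof}
We have $\mu(\varphi_{n-1})+\eta(\psi_n)=H_{2n-1}+\mu(\varphi)+\eta(\psi)\leq C$.
By \eqref{jensen}, the inequality $g(y)\geq\eta(g)+\bar x'y-C$ holds for
$g=\psi_n$ and for $g=\psi$. It therefore holds for $g=(1-s)\psi+s\psi_n$. The
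function $g^\star(x):=\log\int e^{x'y-g(y)}\eta(dy)$ then satisfies
$$
x'\bar y\leq g^\star(x)+\eta(g)\leq C(1+\Vert x\Vert^2).
$$
With $r=1+\Vert x\Vert$ and $e_i$ the $i$-th basis vector, we get
$$
\int\Ka_{n,s}(x,dy)\,e^{\pm ry_i}=e^{g^\star(x\pm re_i)-g^\star(x)}\leq e^{Cr^2}.
$$
By Markov's inequality, $\Ka_{n,s}(x,\{|y_i|>Cr+u\})\leq2e^{-u}$ for all $u\geq0$.
\end{proof}

The second estimate is a weighted Pinsker bound, in the spirit of~\cite{bv}.

\begin{lem}\label{lem-cont}
For every $n\geq1$,
$$
\vertiii{m_{2n}-m_{\mu,\eta}}_{2,\mu}^2\leq CH_{2n}\log(e+1/H_{2n})
\quad\mbox{and}\quad
\vertiii{\sigma_{2n}-\sigma_{\mu,\eta}}_{1,\mu}\leq CH_{2n}^{1/2}.
$$
\end{lem}

\begin{proof}
For probability densities $p_1,p_2$, the Cauchy--Schwarz inequality gives
$$
\Big(\int f\,(p_1-p_2)\Big)^2\leq2\int f^2(p_1+p_2)~\int(\sqrt{p_1}-\sqrt{p_2})^2 .
$$
The last integral is at most $2\wedge\Ha(p_1~|~p_2)$. Set
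$h(x)=\Ha(\delta_x\La~|~\delta_x\Ka_{2n})$, so that $\mu(h)=H_{2n}$. Taking
$f=y_i$ and $f=y_iy_j$, and using Lemma~\ref{lem-mom}, we obtain
\begin{align*}
\Vert m_{2n}(x)-m_{\mu,\eta}(x)\Vert^2&\leq C(1+\Vert x\Vert)^2\,(2\wedge h(x)),\\
\Vert\sigma_{2n}(x)-\sigma_{\mu,\eta}(x)\Vert_F&\leq C(1+\Vert x\Vert)^2\,h(x)^{1/2}.
\end{align*}
The second line and the Cauchy--Schwarz inequality give the covariance bound. For
any $R\geq1$, the integral of the first line is at most $C(R^2H_{2n}+e^{-cR^2})$.
Take for $R^2$ a large multiple of $\log(e+1/H_{2n})$.
\end{proof}

\section{Proof of Theorem~\ref{theo-low}}\label{sec-low}

We work on the real line until the last paragraph of this section. We construct an
even measure $\nu$ and show that the bridge $P_{\nu,\nu}$ has a bottleneck at
every large power of two. A comparison principle then transfers these
bottlenecks to the nonlinear iteration.

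\subsection{The marginal distribution}

The points of $\Za:=\{0,2,4,8,\ldots\}$ are called nodes. Set
$$
G(x):=\frac83\int_0^{|x|}\dist(y,\Za)\,dy .
$$
The derivative of $G$ is $\frac83$-Lipschitz, and $G(x)\leq\frac43x^2$. For
$x\geq0$ and $r>0$, the open interval $(x+r/2,x+r)$ contains at most one node. It
thus contains an open interval of length $r/4$ with no node, over which
$\dist(\cdot,\Za)$ has integral at least $r^2/64$. Therefore
\begin{equation}\label{growth}
G(x+r)-G(x)\geq r^2/24\qquad(x,r\geq0).
\end{equation}
Let $\xi$ be a smooth even probability density supported in $[-1,1]$, and set
$$
\widetilde G:=G*\xi-\frac43\int y^2\xi(y)\,dy .
$$
Then $|\widetilde G''|\leq\frac83$ and $|\widetilde G-G|\leq\frac83$. Moreover
$\widetilde G(x)=G(x)$ whenever $G''=\frac83$ on $(x-1,x+1)$.

Next we cut a narrow notch in the density at each positive node. Let
$0\leq\zeta\leq1$ be smooth, supported in $[-1,1]$ and equal to $1$ on
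$[-\frac12,\frac12]$. Set
$$
\Theta(x):=1+\sum_{z\in\Za\setminus\{0\}}
\frac{\ell_z\,\zeta(|x|-z)}{\cosh(\ell_z(|x|-z))}
\quad\mbox{with}\quad \ell_z:=\frac{z^{q/2}}{48}\in\Big[\frac1{48},\frac z{48}\Big].
$$
For $q=0$ this factor is bounded and plays no role. For all $x,v\in\RR$ and every
node $z>0$,
\begin{equation}\label{theta}
1\leq\Theta(x)\leq C(1+|x|),\qquad\int_x^{x+1}\Theta\leq C,\qquad
\frac1{\Theta(z+v)}\leq\frac2{\ell_z}\,e^{\ell_z|v|}.
\end{equation}
The last bound follows from the definition when $|v|\leq\frac12$. Otherwise its
right-hand side is at least $1$. We define the probability measure
$$
\nu(dx):=p(x)\,dx\quad\mbox{with}\quad p~\propto~e^{-\widetilde G}/\Theta,
$$
and we write $F(x):=\nu([x,\infty))$.

\begin{lem}\label{lem-nu}
The measure $\nu$ satisfies $\TT_2$, and $|(\log p)''(x)|\leq C(1+|x|)^q$. In
addition, $F(x)\leq Ce^{-G(x)}$ for $x\geq0$, and $F(z)\geq ce^{-G(z)}$ for
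$z\in\Za$.
\end{lem}

\begin{proof}
The function $k(v)=\ell/\cosh(\ell v)$ satisfies $|k'|\leq\ell k$ and
$|k''|\leq\ell^2k$. Both $k$ and $k'$ are bounded on $\{|v|\geq\frac12\}$,
uniformly in $\ell>0$. So on $[z-1,z+1]$ we have $|\Theta'|/\Theta\leq\ell_z+C$
and $|\Theta''|/\Theta\leq\ell_z^2+C$. This gives the bound on $(\log p)''$.

For $x\geq0$ let $F_0(x)=\int_x^\infty e^{-G}$. By \eqref{growth},
$$
F_0(x+r)\leq e^{-r^2/24}F_0(x),\quad\mbox{and hence}\quad
F_0(x)\leq C\int_x^{x+1}e^{-G}\leq Ce^{-G(x)} .
$$
Clearly $F\leq CF_0$. For the converse, note that either $\Theta=1$ on $[x,x+1]$,
or this interval lies within distance $2$ of a node. In the second case $G$
varies by at most $16/3$ on it, and
$\int_x^{x+1}\Theta^{-1}\geq(\int_x^{x+1}\Theta)^{-1}\geq c$. In both cases
$\nu([x,x+1])\geq c\int_x^{x+1}e^{-G}$, so that $F\geq cF_0$. This proves the two
tail estimates, and also
\begin{equation}\label{tail}
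F(x+r)\leq Ce^{-r^2/24}F(x)\qquad(x,r\geq0).
\end{equation}

We now use Theorem 1.7 in~\cite{gozlan}. It states that a probability measure on
$\RR$ satisfies $\TT_2$ if and only if it satisfies a Poincar\'e inequality and
the nondecreasing map $T$ sending $e^{-|u|}du/2$ to it satisfies
$|T(u)-T(v)|\leq C(1+|u-v|)^{1/2}$. By Muckenhoupt's criterion (formula (1.9)
in~\cite{gozlan}), the even measure $\nu$ satisfies a Poincar\'e inequality if and
only if $F(x)\int_0^xp^{-1}$ is bounded over $x\geq0$. By \eqref{growth} and
\eqref{theta},
$$
F(x)\int_0^xp^{-1}\leq C\int_0^xe^{-(x-y)^2/24}\,\Theta(y)\,dy\leq C .
$$
The map $T$ is odd, and $F(T(u))=e^{-u}/2$ for $u\geq0$. By \eqref{tail}, we have
$(T(v)-T(u))^2\leq C+24(v-u)$ for $0\leq u\leq v$. When $u$ and $v$ have opposite
signs, we split the increment at the origin.
\end{proof}

\subsection{A bottleneck estimate}

From now on $\mu=\eta=\nu$. By uniqueness, $P_{\nu,\nu}$ is invariant under
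$(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. We can therefore choose
$\psi=\varphi$, and this function is even. The transition $\La$ is self-adjoint
on $\LL_2(\nu)$.

\begin{prop}\label{prop-neck}
Let $(X,Y)$ have distribution $P_{\nu,\nu}$. For every node $z\geq32$,
$$
\mathbb{P}(|X|>z,~|Y|\leq z)\leq C\,z^{-1-q/2}~\mathbb{P}(|X|>z).
$$
\end{prop}

The proof compares $\La$ with an explicit kernel. Let $\Phi$ be the even function
such that $\Phi(0)=0$ and, for consecutive nodes $z_-<z$,
$$
\Phi(z_-+s)=\Phi(z_-)+s^2/3\qquad(0\leq s\leq z-z_-).
$$
Since $G(z)-G(z_-)=\frac23(z-z_-)^2$, we have $G=2\Phi$ on $\Za$. Set
$$
Q(x,y):=\sqrt{\frac3{2\pi}}~
\frac{\exp\big(\Phi(x)+\Phi(y)-\widetilde G(y)-(x-y)^2/2\big)}{\Theta(y)} .
$$
For a suitable constant multiple $\omega$ of the even function
$e^{x^2/2-\varphi(x)-\Phi(x)}$, we have
\begin{equation}\label{omega}
\La(x,dy)=\omega(x)\,Q(x,y)\,\omega(y)\,dy,\quad\mbox{and so}\quad
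\frac1{\omega(x)}=\int Q(x,y)\,\omega(y)\,dy .
\end{equation}

\begin{lem}\label{lem-Q}
Let $z\geq32$ be a node and let $0\leq s\leq z$. For $1\leq u\leq z/2-1$,
\begin{equation}\label{gauss}
Q(z+s,z+u)=\sqrt{\frac3{2\pi}}~e^{-\frac32(u-s/3)^2},
\end{equation}
which is the density of $\Na(s/3,1/3)$. In addition,
\begin{equation}\label{left}
\int_{-\infty}^zQ(z+s,y)\,dy\leq
Ce^{-s^2/6}\Big(\frac1{z\ell_z}+e^{-sz/4}\Big).
\end{equation}
\end{lem}

\begin{proof}
For $u$ in the stated range, $\Theta(z+u)=1$ and
$\widetilde G(z+u)=2\Phi(z)+\frac43u^2$. Formula \eqref{gauss} follows from
$$
\frac{s^2}3+\frac{u^2}3-\frac{4u^2}3-\frac{(s-u)^2}2=-\frac32\Big(u-\frac s3\Big)^2 .
$$

For an arbitrary node $z$, let $\Gamma_z(y):=G(y)-\Phi(y)-\Phi(z)+(z-y)^2/2$. We
have $\Gamma_0\geq0$, because $\Phi(y)\leq y^2/3$. For consecutive nodes $z_-<z$
and $D=z-z_-$, a direct calculation gives
$$
\Gamma_z(z-v)=
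\begin{cases}
\frac23Dv-\frac76v^2~\geq~Dv/12&\mbox{if }0\leq v\leq D/2,\\[2pt]
\frac32(v-2D/3)^2&\mbox{if }D/2\leq v\leq D,\\[2pt]
\Gamma_{z_-}(z-v)+D^2/6+D(v-D)&\mbox{if }v\geq D.
\end{cases}
$$
By induction over the nodes, $\Gamma_z\geq0$ on $(-\infty,z]$. The third
expression is therefore at least $D(v-D)$.

Now let $z\geq32$, so that $D=z/2$. For $v\geq0$,
$$
Q(z+s,z-v)=e^{-s^2/6-sv}\,Q(z,z-v)\leq
Ce^{-s^2/6-sv}~\frac{e^{-\Gamma_z(z-v)}}{\Theta(z-v)} .
$$
By \eqref{theta} and $\ell_z\leq z/48$,
$$
\int_0^{z/4}\frac{e^{-\Gamma_z(z-v)}}{\Theta(z-v)}\,dv\leq
\frac2{\ell_z}\int_0^\infty e^{-zv/48}\,dv=\frac{96}{z\ell_z}.
$$
For $v\geq z/4$ we use $\Theta\geq1$, $e^{-sv}\leq e^{-sz/4}$ and
$\int_{z/4}^\infty e^{-\Gamma_z(z-v)}dv\leq C$. This proves \eqref{left}.
\end{proof}

The main step is the next lemma. It shows that the errors of this explicit
approximation do not accumulate from one node to the next.

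\begin{lem}\label{lem-omega}
The function $\omega$ is bounded on $\RR$.
\end{lem}

\begin{proof}
Set $a:=\omega\,e^{\Phi-\widetilde G}/\Theta$. The Lebesgue density of
$P_{\nu,\nu}$ is a constant multiple of $a(x)a(y)e^{-(x-y)^2/2}$. For $x\geq0$
and $J=[x,x+1]$, it follows that
$$
\Big(\int_Ja\Big)^2\leq CP_{\nu,\nu}(J\times J)\leq C\nu(J)\leq Ce^{-G(x)} .
$$
Summing over consecutive unit intervals and using \eqref{growth}, we get
\begin{equation}\label{apriori}
\int_x^\infty a\leq Ce^{-G(x)/2}\qquad(x\geq0).
\end{equation}
Note also that $Q(x,y)\omega(y)$ is a constant multiple of
$e^{\Phi(x)-(x-y)^2/2}a(y)$.

Fix a node $z\geq32$ and set
$$
B_z:=\max_{|y|\leq z}\omega(y),\qquad A:=1+B_z/z,\qquad
N(S):=\max_{0\leq s\leq S}\omega(z+s).
$$
These numbers are finite, since $\omega$ is continuous. The constants below do not
depend on $z$. Let $x=z+s$ with $1\leq s\leq z/2-1$. We cover the domain of the
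integral in \eqref{omega} by four regions.
\begin{itemize}
\item By \eqref{left}, the region $|y|\leq z$ contributes at most
$CB_z\,e^{-s^2/6}/z$.
\item On $(-\infty,-z]\cup[z,z+2]$ we have $(x-y)^2/2\geq s^2/2-2s$. By
\eqref{apriori} and symmetry, the integral of $a$ over this region is at most
$Ce^{-\Phi(z)}$. The contribution is at most $Ce^{-s^2/6+2s}$.
\item By \eqref{apriori}, the region $y\geq x$ contributes at most
$Ce^{\Phi(x)-G(x)/2}=Ce^{-s^2/3}$.
\item The region $z+2<y<x$ is empty if $s\leq2$. Otherwise it contributes at most
$N(s)$, by \eqref{gauss}.
\end{itemize}
Consequently
\begin{equation}\label{inv}
\frac1{\omega(z+s)}\leq CAe^{-s}+1_{s>2}\,N(s)\qquad(1\leq s\leq z/2-1).
\end{equation}
In particular $\omega\geq c/A$ on $[z+1,z+2]$. Restricting the integral in
\eqref{omega} to this interval and using \eqref{gauss}, we find $N(16)\leq CA$.

Next let $S\in\{16,32,\ldots,z/2\}$ and $s\in[S,2S]$. The interval
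$J_s=[s/4,s/2-1]$ is contained in $[S/4,S-1]$, and it contains
$[s/3-s/12,s/3+s/12]$. Its mass under $\Na(s/3,1/3)$ is thus at least
$1-e^{-S^2/96}$. Restrict the integral in \eqref{omega} to $z+J_s$, and use
\eqref{gauss} and \eqref{inv}. This gives
$$
N(2S)\leq\frac{N(S)+CAe^{-S/4}}{1-e^{-S^2/96}} .
$$
Both $e^{-S/4}$ and $e^{-S^2/96}$ are summable over dyadic $S$, so $N(z)\leq CA$.
We have proved that
$$
B_{2z}\leq\max\big(B_z,~C+CB_z/z\big).
$$
Once $z\geq2C$, the right-hand side is at most $\max(B_z,2C)$. Hence $B_z$ is
bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-neck}]
By \eqref{omega}, \eqref{left} and Lemma~\ref{lem-omega},
$$
\La(z+s,(-\infty,z])\leq C\Big(\frac1{z\ell_z}+e^{-sz/4}\Big)\qquad(0\leq s\leq1).
$$
The measures $\La(x,\cdot)$ are exponential tilts of one another, so they are
stochastically increasing in $x$. For $s\geq1$ the left-hand side is therefore at
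most its value at $s=1$, which is at most $C/(z\ell_z)$. Using \eqref{theta} and
Lemma~\ref{lem-nu}, we conclude that
$$
\mathbb{P}(X>z,~Y\leq z)\leq\frac{CF(z)}{z\ell_z}
+\frac{Ce^{-G(z)}}{\ell_z}\int_0^1e^{-sz/4+s\ell_z}\,ds\leq\frac{CF(z)}{z\ell_z}.
$$
By symmetry, the probability to be estimated is at most twice the left-hand side.
\end{proof}

\subsection{A comparison principle}

Set $\Sa(f):=\log\La(e^{-f})$ and $f_n:=\varphi_n-\varphi$. The recursion
\eqref{rec} reads
$$
f_n=\Sa^{2n}(f_0)\quad\mbox{with}\quad f_0(x)=tx^2/2-\varphi(x).
$$
For even functions $f$ and $g$, write $f\succeq g$ when $f-g$ is nondecreasing on
$[0,\infty)$. The following lemma rests on the classical total positivity of the
kernel $\cosh(xy)$; see~\cite{karlin}.

\begin{lem}\label{lem-comp}
If $f\succeq g$, and $\Sa(f)$ and $\Sa(g)$ are finite, then $\Sa(g)\succeq\Sa(f)$.
If $f\succeq0$ is bounded, then $\La(f)\succeq0$. For every bounded $f$,
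\begin{equation}\label{lin}
\Vert\Sa^{2n}(f)-\La^{2n}(f)\Vert_\infty\leq n\,\Vert f\Vert_\infty^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $\theta_x$ be the probability measure on $[0,\infty)$ proportional to
$\cosh(xy)e^{-g(y)-\varphi(y)}\nu(dy)$. Then
$$
e^{\Sa(f)(x)-\Sa(g)(x)}=\theta_x\big(e^{-(f-g)}\big).
$$
For $0\leq x_1\leq x_2$, the ratio $\cosh(x_2y)/\cosh(x_1y)$ is nondecreasing in
$y\geq0$. So $\theta_x$ is stochastically increasing in $x\geq0$. This proves the
first claim, and the case $g=0$ of this monotonicity proves the second.

By Jensen's inequality and Hoeffding's lemma,
$0\leq\Sa(f)+\La(f)\leq\Vert f\Vert_\infty^2/2$. Neither $\Sa$ nor $\La$ increases
the uniform norm, so \eqref{lin} follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-low}]
We first choose $t$. For a node $z$, set $E=\{|y|>z\}$ and $k=\La(1_E)$.
Differentiating under the integral gives $|k'|\leq\sigma_{\nu,\nu}^{1/2}$ and
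$|k''|\leq\sigma_{\nu,\nu}$. By Lemma~\ref{lem-mom}, the first derivatives of $k$
and $\varphi$ are at most $C(1+|x|)$ in absolute value, and their second
derivatives are bounded on $[-1,1]$. These bounds depend neither on $z$ nor on
$t$, because $\La$ does not. Both functions are even, so we can fix $t\geq24$
such that
$$
|\varphi'(x)|+|k'(x)|\leq tx\quad\mbox{for all $x\geq0$ and all nodes $z$.}
$$
Then $f_0\succeq\epsilon k$ for every $\epsilon\in[0,1]$. By Lemma~\ref{lem-comp},
$f_n\succeq\Sa^{2n}(\epsilon k)$.

Let $h:=\La^{2n}(k)=\La^{2n+1}(1_E)\succeq0$. For $r>0$ set
$\Delta:=h(r)-h(0)\in[0,1]$. Using \eqref{lin} with $\epsilon=\Delta/(4n)$, we get
\begin{equation}\label{osc}
f_n(r)-f_n(0)\geq\epsilon\Delta-2n\epsilon^2=\frac{\Delta^2}{8n}.
\end{equation}

We now bound $\Delta$ from below. Write $\gamma=\gamma_q$. The Rayleigh quotient
of $\La$ at the function $1_E-\nu(E)$ is
$$
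\lambda_z=1-\frac{\mathbb{P}(|X|>z,~|Y|\leq z)}{\nu(E)(1-\nu(E))}.
$$
By Proposition~\ref{prop-neck}, there is a constant $z_*\geq32$ such that
$\nu(E)\leq\frac12$ and $\lambda_z\geq\exp(-Cz^{-1-q/2})$ for all nodes
$z\geq z_*$. Apply the spectral theorem, and Jensen's inequality for the convex
function $\lambda\mapsto\lambda^{4n+2}$. With Lemma~\ref{lem-nu}, this yields
$$
\var_\nu(h)\geq\nu(E)(1-\nu(E))\,\lambda_z^{4n+2}\geq
\exp\big(-C(z^2+nz^{-1-q/2})\big).
$$
Choose for $z$ the node in $[z_*n^{\gamma/2},2z_*n^{\gamma/2})$. Both terms in
the exponent are then of order $n^\gamma$, so $\var_\nu(h)\geq e^{-Cn^\gamma}$. On
the other hand, since $h\succeq0$ and $0\leq h\leq1$,
$$
\var_\nu(h)\leq\nu\big((h-h(0))^2\big)\leq\Delta^2+2F(r)\leq\Delta^2+Ce^{-r^2/24}.
$$
Take $r=C_1n^{\gamma/2}$ with $C_1$ large. Then $\Delta\geq e^{-Cn^\gamma}$, and
\eqref{osc} gives $f_n(r)-f_n(0)\geq e^{-Cn^\gamma}$.

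Since $f_n'(0)=0$, we have
$$
f_n(r)-f_n(0)\leq\int_0^r|m_{2n}-m_{\nu,\nu}|\,dx
\leq r\int_0^r|\sigma_{2n}-\sigma_{\nu,\nu}|\,dx .
$$
On $[0,r]$ the density $p$ is at least $ce^{-4r^2/3}/(1+r)\geq e^{-Cn^\gamma}$.
This proves the lower bounds for the conditional means and covariances. The
covariance estimate in Lemma~\ref{lem-cont} then gives
$H_{2n}\geq e^{-Cn^\gamma}$. Together with Lemma~\ref{lem-nu}, this proves the
theorem for $d=1$.

For $d\geq2$, take $\mu=\nu\otimes\Na(0,I_{d-1})$ and
$\eta=\nu\otimes\Na(0,(t^2+t)I_{d-1})$. These measures satisfy \eqref{two-sided},
and they satisfy $\TT_2$ by tensorization~\cite{gl}. All the bridges factorize.
In the last $d-1$ coordinates $\Pa_0$ already has the right marginals, so the
three errors equal those of the one-dimensional example.
\end{proof}

\section{Matching upper bounds}

\subsection{Some regularity conditions}

In this subsection and the next, $d$ is arbitrary, \eqref{standing} holds, and
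$\mu$ satisfies a Poincar\'e inequality with constant $\rho$. We fix $q\in[0,2]$.
For $q<2$ we assume \eqref{one-sided}. For $q=2$ we make no assumption on
$\nabla^2U$. This convention covers both statements of Theorem~\ref{theo-up}.

The first lemma is a Bernstein-type inequality, close to the exponential moment
estimates of Bobkov and Ledoux~\cite{bl}.

\begin{lem}\label{lem-bern}
If $h$ is $\ell$-Lipschitz and $\delta:=\Ha(\pi~|~\mu)<\infty$, then
$$
|\pi(h)-\mu(h)|\leq C\big(\sqrt{\delta\,\var_\mu(h)}+\ell\,\delta\big).
$$
\end{lem}

\begin{proof}
We may assume that $\ell=1$ and $\mu(h)=0$. Let $M_j=\mu(|h|^j)$, so that
$M_2\leq\rho$. For $j\geq2$, apply the Poincar\'e inequality to $|h|^j$ and use
$M_j^2\leq M_2M_{2j-2}$. This gives
$$
M_{2j}\leq M_j^2+\rho j^2M_{2j-2}\leq2\rho j^2M_{2j-2}.
$$
Hence $M_{2j}\leq(2\rho)^{j-1}(j!)^2M_2$. We have $e^x\leq1+x+2(\cosh x-1)$ and
$(2j)!\geq2^j(j!)^2$. So for $0<\lambda\leq(2\rho)^{-1/2}$,
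$$
\mu(e^{\pm\lambda h})\leq1+\lambda^2M_2\sum_{j\geq1}(\rho\lambda^2)^{j-1}
\leq1+2\lambda^2M_2 .
$$
The entropy inequality $\pi(g)\leq\delta+\log\mu(e^g)$ now gives
$|\pi(h)|\leq\delta/\lambda+2\lambda M_2$. It remains to optimize over $\lambda$.
\end{proof}

Lemma~\ref{lem-mom} bounds the conditional covariances by $CR^2$ on the ball of
radius $R$. The second lemma shows that their effective size is only
$R^{1+q/2}$, which matches Proposition~\ref{prop-neck}. It uses Bochner's formula
for a Poisson equation. Bochner-type identities have also been applied to the
stability of unregularized optimal transport in~\cite{lm,hz}.

\begin{lem}\label{lem-boch}
Let $m:\RR^d\to\RR^d$ be a $C^1$ map whose Jacobian $\sigma$ is symmetric and
positive semidefinite. Assume that
$\Vert m(x)\Vert^2+\Vert\sigma(x)\Vert_2\leq C_0(1+\Vert x\Vert)^2$. Let $h$ be
Lipschitz and set $v^2=\var_\mu(h)$. There is a $C^2$ function $u$ such that
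$$
\mu\big((\nabla h)'\nabla u\big)=v^2,\qquad\mu(\Vert\nabla u\Vert^2)\leq\rho v^2,
$$
and, for every $R\geq1$,
\begin{equation}\label{eff}
\int_{\Vert x\Vert<R}(\nabla u)'\sigma\,\nabla u~d\mu\leq CR^{1+q/2}\,v^2 .
\end{equation}
The constant depends on $m$ only through $C_0$, and it does not depend on $h$.
\end{lem}

\begin{proof}
By the Poincar\'e inequality and the Riesz representation theorem, there is
$u\in W^{1,2}(\mu)$ such that $\mu((\nabla g)'\nabla u)=\cov_\mu(g,h)$ for all
$g\in W^{1,2}(\mu)$. The choices $g=h$ and $g=u$ give the first two assertions.
Write $\dv_\mu w:=\dv w-(\nabla U)'w$. Then $\dv_\mu\nabla u=\mu(h)-h$ in the weak
sense, and $u$ is $C^2$ by interior elliptic regularity.

For $q=2$, \eqref{eff} follows from the pointwise bound on $\sigma$. Let $q<2$.
Choose a smooth cutoff $0\leq\zeta\leq1$ with $\Vert\nabla\zeta\Vert\leq2$, equal
to $1$ on the ball of radius $R$ and supported in the ball of radius $R+1$. The
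field $w=\zeta\nabla u$ satisfies
$$
\vertiii{w}_{2,\mu}+\vertiii{\dv_\mu w}_{2,\mu}\leq Cv .
$$
The integrated Bochner identity is
$$
\int(\dv_\mu w)^2\,d\mu=
\int\Big(\sum_{i,j}\partial_iw_j\,\partial_jw_i+w'\,\nabla^2U\,w\Big)d\mu .
$$
For smooth compactly supported fields it follows from two integrations by parts,
and it extends to compactly supported $C^1$ fields by approximation. Since
$\nabla^2u$ is symmetric,
$$
\sum_{i,j}\partial_iw_j\,\partial_jw_i
=\Vert\nabla w\Vert_F^2-\tfrac12\Vert\nabla w-(\nabla w)'\Vert_F^2
\geq\Vert\nabla w\Vert_F^2-4\Vert\nabla u\Vert^2 .
$$
With \eqref{one-sided}, we deduce that $\vertiii{\nabla w}_{2,\mu}\leq CR^{q/2}v$.
One more integration by parts gives
\begin{align*}
\int w'\sigma w~d\mu
&=-\sum_j\int m_j\,\big(w_j\dv_\mu w+w'\nabla w_j\big)\,d\mu\\
&\leq CR\,\vertiii{w}_{2,\mu}
\big(\vertiii{\dv_\mu w}_{2,\mu}+\vertiii{\nabla w}_{2,\mu}\big)
\leq CR^{1+q/2}v^2 .
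\end{align*}
This implies \eqref{eff}, because $\sigma\geq0$.
\end{proof}

\subsection{Entropy decay}

The following inequality has the form of a weak Poincar\'e inequality in the
sense of~\cite{rw}. Its proof interpolates between the potentials and compares
variances, an idea taken from~\cite{dm,cdv}.

\begin{prop}\label{prop-weak}
For all $n\geq1$ and $R\geq1$,
$$
H_{2n}\leq CR^{1+q/2}\big(\Ha(\pi_{2n-1}~|~\mu)+e^{-c_0R^2}\big).
$$
\end{prop}

\begin{proof}
Write $\pi=\pi_{2n-1}$, $\Ka=\Ka_{2n}$, $f=\varphi_n-\varphi$ and $g=\psi_n-\psi$.
Set
$$
\delta:=\Ha(\pi~|~\mu)+e^{-c_0R^2}.
$$
This is finite by \eqref{decr}, so $\pi$ has a finite second moment. The
logarithm of the density of $\delta_x\La$ with respect to $\delta_x\Ka$ is
$f(x)+g(y)$. Since $\mu\La=\pi\Ka=\eta$, we get
\begin{equation}\label{energy}
H_{2n}\leq\Ea:=\int\mu(dx)\,\Ha(\delta_x\La~|~\delta_x\Ka)
+\int\pi(dx)\,\Ha(\delta_x\Ka~|~\delta_x\La)=\mu(f)-\pi(f).
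\end{equation}

Let $h$ be the composition of $f$ with the projection onto the closed ball of
radius $R$, and set $v^2=\var_\mu(h)$. By Lemma~\ref{lem-mom},
$\Vert\nabla f(x)\Vert\leq C(1+\Vert x\Vert)$. So $h$ is $CR$-Lipschitz, and
$|f-h|\leq Ck_R$ with $k_R(x):=c_0\Vert x\Vert^21_{\Vert x\Vert>R}$. By
\eqref{standing} we have $\log\mu(e^{k_R})\leq Ce^{-c_0R^2}$. The entropy
inequality then gives $(\mu+\pi)(k_R)\leq C\delta$. Applying
Lemma~\ref{lem-bern} to $h$, we obtain
\begin{equation}\label{E-v}
\Ea\leq C\big(v\sqrt\delta+R\,\delta\big).
\end{equation}

We next bound $v$ in terms of $\Ea$. Let $m(x)$ and $\sigma(x)$ be the averages
over $s\in[0,1]$ of the mean and the covariance of $\delta_x\Ka_{n,s}$. Then
$\sigma$ is the Jacobian of $m$. By Lemma~\ref{lem-mom}, this pair satisfies the
hypotheses of Lemma~\ref{lem-boch}, uniformly in $n$. Differentiating
\eqref{interp} in $s$ gives
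$$
\nabla f(x)=-\int_0^1\cov_{\delta_x\Ka_{n,s}}(g(y),y)\,ds
$$
and
$$
J(x):=\Ha(\delta_x\La~|~\delta_x\Ka)+\Ha(\delta_x\Ka~|~\delta_x\La)
=\La(g)(x)-\Ka(g)(x)=\int_0^1\var_{\delta_x\Ka_{n,s}}(g)\,ds .
$$
The differentiation is justified because $g$ grows at most quadratically and
$e^{-\psi-sg}\leq e^{-\psi}+e^{-\psi_n}$. By the Cauchy--Schwarz inequality, for
all $x,w\in\RR^d$,
\begin{equation}\label{cs}
|w'\nabla f(x)|^2\leq J(x)~w'\sigma(x)w .
\end{equation}

Consider the set $A=\{\Vert x\Vert<R,~d\pi/d\mu\geq1/2\}$. On $A$ we have
$\nabla h=\nabla f$, and $\mu(1_AJ)\leq2\Ea$ by the definition of $\Ea$. The
nonnegative function $r\log r-r+1$ is bounded away from zero on $[0,1/2]$, so
$\mu(A^c)\leq C\delta$. Let $u$ be given by Lemma~\ref{lem-boch}. We use
\eqref{cs} and \eqref{eff} on $A$, and the Lipschitz bound for $h$ on $A^c$:
$$
v^2=\mu\big((\nabla h)'\nabla u\big)
\leq C\big(R^{1+q/2}\,\Ea\big)^{1/2}\,v+CR\sqrt\delta~v .
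$$
Inserting the resulting bound on $v$ into \eqref{E-v}, we find
$$
\Ea\leq C\big(R^{1+q/2}\,\delta\,\Ea\big)^{1/2}+CR\,\delta .
$$
Therefore $\Ea\leq CR^{1+q/2}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-up}]
Set $\varepsilon_R=CR^{1+q/2}$, with the constant of Proposition~\ref{prop-weak}.
By \eqref{decr},
$$
H_{2n}\leq\varepsilon_R\big(H_{2n-2}-H_{2n}+e^{-c_0R^2}\big).
$$
Iterating with $R$ fixed, we get
$$
H_{2n}\leq\big(1+\varepsilon_R^{-1}\big)^{-n}H_0+\varepsilon_R\,e^{-c_0R^2}.
$$
For $R=n^{\gamma_q/2}$, both $n/\varepsilon_R$ and $R^2$ are of order
$n^{\gamma_q}$. Thus $H_{2n}\leq C\exp(-cn^{\gamma_q})$. The other two bounds
follow from Lemma~\ref{lem-cont}.
\end{proof}

\subsection{Conditional means and covariances}

By Lemma~\ref{lem-cont}, the order $H_{2n}^{1/2}$ of the covariance bound
in~\cite{source} survives for all marginals satisfying \eqref{standing}. The
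bound for the means does not.

\begin{cor}\label{cor-log}
For the marginals constructed in Section~\ref{sec-low},
$$
\limsup_{n\to\infty}~
\frac{\vertiii{m_{2n}-m_{\mu,\eta}}_{2,\mu}^2}
{H_{2n}\,\big(\log(1/H_{2n})\big)^{(2+q)/4}}>0 .
$$
In particular, the estimate $\vertiii{m_{2n}-m_{\mu,\eta}}_{2,\mu}^2\leq CH_{2n}$
fails for some $\TT_2$ marginals with bounded Hessians. The case $q=2$ shows that
the logarithm in Lemma~\ref{lem-cont} is of optimal order over $\TT_2$ marginals.
\end{cor}

\begin{proof}
It suffices to treat $d=1$. The density of $\pi_0=\nu\Ka_0$ is at least
$ce^{-y^2/t}$, while $p(y)\leq Ce^{-y^2/24}$. Since $t\geq24$, we have
$\eta\leq M\pi_0$ for some $M\geq1$. By \eqref{flow} and induction,
$\pi_{2n+1}\leq M\mu$ and $\eta\leq M\pi_{2n}$ for all $n$. It follows that
$$
\var_\mu(d\pi_{2n-1}/d\mu)\leq2M\,\Ha(\pi_{2n-1}~|~\mu).
$$
Combining \eqref{energy} with the Cauchy--Schwarz inequality, the Poincar\'e
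inequality and \eqref{decr}, we obtain
$$
H_{2n}^2\leq C\,\vertiii{m_{2n}-m_{\mu,\eta}}_{2,\mu}^2~(H_{2n-2}-H_{2n}).
$$
With $\kappa_n:=\vertiii{m_{2n}-m_{\mu,\eta}}_{2,\mu}^2/H_{2n}$, this reads
$$
H_{2n}\leq\big(1+(C\kappa_n)^{-1}\big)^{-1}H_{2n-2}.
$$
If $\kappa_n=o(n^{1-\gamma_q})$, then $n^{-\gamma_q}\log(1/H_{2n})\to\infty$,
which contradicts Theorem~\ref{theo-low}. So $\kappa_n\geq cn^{1-\gamma_q}$ for
infinitely many $n$. The claim follows, because $\log(1/H_{2n})\leq Cn^{\gamma_q}$
and $(1-\gamma_q)/\gamma_q=(2+q)/4$.
\end{proof}

\subsection{Gradient and Hessian of the potentials}

We return to the reference \eqref{ref} and set $\chi:=\tau^{-1}\beta$. Let
$U_{2n}$ and $\UU$ be the Sinkhorn and Schr\"odinger potentials of Section 4.4
in~\cite{source}. As recalled there,
$$
\nabla U_{2n}-\nabla\UU=\chi'(m_{2n}-m_{\mu,\eta}),\qquad
\nabla^2U_{2n}-\nabla^2\UU=\chi'(\sigma_{2n}-\sigma_{\mu,\eta})\,\chi .
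$$
The matrix $\chi$ is invertible, so both theorems transfer to these differences.

\begin{cor}
Under the hypotheses of Theorem~\ref{theo-up}, its upper bounds also hold for
$$
\vertiii{\nabla U_{2n}-\nabla\UU}_{2,\mu}\quad\mbox{and}\quad
\vertiii{\nabla^2U_{2n}-\nabla^2\UU}_{1,\mu}.
$$
For the marginals of Theorem~\ref{theo-low} and every $n\geq1$, both quantities
lie between $\exp(-Cn^{\gamma_q})$ and $C\exp(-cn^{\gamma_q})$.
\end{cor}

Our results identify the exponent of $n$, and we have not tracked how the
constants depend on the dimension or on the reference. The marginals in
Theorem~\ref{theo-low} are tuned to the reference through the identity $G=2\Phi$
on the nodes. We do not know whether a single pair of $\TT_2$ marginals attains
the worst-case exponent for a whole interval of regularization parameters.

\end{document}
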